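# Which Rules Are Bayes? The Shape of Tweedie's Formula with Unequal and Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $f$-modeling estimator need not be the Bayes rule of any prior. For normal means with known variance, Bayes rules are monotone, but monotonicity is far from sufficient. We show that with unequal and unknown variances, one shape constraint is both necessary and sufficient. First, $n$ numbers, not all equal, are the exact Bayes estimates at $n$ data points if and only if they pass an explicit pairwise test. The test is the same for posterior means and posterior quantiles. Second, a rule is a limit of Bayes rules if and only if it passes this test almost everywhere. For smooth rules this is a single first-order differential inequality. Third, an explicit rearrangement improves every integrable rule that fails the test, at every parameter value and for all convex losses at once. Repeated rearrangement converges to a limit of Bayes rules. We also show that the Bayes rule, unlike its classical counterpart, does not determine the prior.

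## 1 Introduction

Empirical Bayes estimation goes back to Robbins (1956). In its $f$-modeling form, an estimate of the marginal density is inserted into a formula for the Bayes rule (Brown and Greenshtein, 2009; Efron, 2011). This avoids deconvolution, but nothing guarantees that the result corresponds to a prior.

The gap is well understood for $x\sim N(\theta,\sigma^2)$ with $\sigma^2$ known. Bayes rules are nondecreasing, and any rule can be replaced by a nondecreasing one without increasing the risk (Karlin and Rubin, 1956; Brown, Cohen and Strawderman, 1976). This motivates monotonized empirical Bayes estimators (van Houwelingen, 1977; Koenker and Mizera, 2014). Monotonicity is only a relaxation, however. Finite limits of Bayes rules are generalized Bayes, hence analytic (Sacks, 1963; Brown, 1971), and Datta and Polson (2025) show that common $f$-modeling fits come from no prior.

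In many applications the variances are unknown and unequal, and each unit supplies independent statistics
$$x\mid\theta,\sigma^2\sim N(\theta,\sigma^2),\qquad s^2\mid\theta,\sigma^2\sim\sigma^2\chi^2_k/k,\tag{1}$$
where $(\theta,\sigma^2)$ has an arbitrary prior $G$. If $f$ is the marginal density of $(x,s^2)$, the Bayes rule under the loss $(d-\theta)^2/\sigma^2$ is
$$\hat\theta_G=x+\frac{ks^2f_x}{(k-2)f-2s^2f_{s^2}}.\tag{2}$$
Zhao and Sugasawa (2026) base a kernel estimator on (2) and extend it to posterior inference. The formula also underlies the estimator of Banerjee et al. (2020). Ho (2025) obtains nearly parametric regret by estimating the prior, and notes that $f$-modeling may lose structural properties of the oracle.

We ask what those properties are: **which functions can the right side of (2) be?** Complete class theorems for exponential families describe rules through priors (Berger and Srinivasan, 1978; Brown, 1986), and so do not give a test that can be applied to a rule. The closest result we know is an example of Maruyama (1999): with unknown variance, the positive-part James–Stein estimator is a limit of generalized Bayes rules.

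We answer the question exactly on finite samples, and up to closure for functions. In particular, a locally Lipschitz rule $\delta$ is a limit of Bayes rules if and only if
$$\frac{\partial\delta}{\partial x}+\frac2k(\delta-x)\frac{\partial\delta}{\partial s^2}\ge0\quad\text{almost everywhere.}\tag{3}$$
We also show how to impose this constraint on an estimator without increasing its risk. This gives a Karlin–Rubin theorem with a nuisance variance, together with a converse that fails when the variance is known.

Section 2 defines the constraint. Section 3 treats finite samples, and Section 4 treats limits of Bayes rules. Section 5 develops the rearrangement and applies it to the estimator of Zhao and Sugasawa. The proofs are in the Supplementary Material.

## 2 Model and the Single-Crossing Condition

Assume (1) with $k\ge1$. Write $y=(x,s^2)$, $\tau=1/\sigma^2$ and
$$Q_y(z)=(x-z)^2+ks^2 .$$
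The marginal density is $f=C_k(s^2)^{k/2-1}h$, where $C_k$ is a constant and
$$h(y)=\int\tau^{(k+1)/2}e^{-\tau Q_y(\theta)/2}\,dG .$$
Since $s^2>0$, this integral and its derivatives converge for every prior, and (2) becomes
$$\hat\theta_G=\frac{\mathbb E(\tau\theta\mid y)}{\mathbb E(\tau\mid y)}=x-\frac{k\,h_x}{2\,h_{s^2}}.\tag{4}$$
A *rule* is a real Borel function of $y$. A *Bayes rule* is (4) for a proper prior. "Almost everywhere" (a.e.) refers to Lebesgue measure.

We call a level curve of $y\mapsto Q_y(z)$ an *arc centered at $z$*. Zhao and Sugasawa express the posterior moment generating function of $W(z)=\tau(\theta-z)$ through the values of $f$ on such an arc. Two points $a,b$ with $x_a<x_b$ lie on exactly one common arc, centered at
$$z_{ab}=\frac{x_a+x_b}{2}+\frac{k(s_b^2-s_a^2)}{2(x_b-x_a)},$$
because
$$Q_a(z)-Q_b(z)=2(x_b-x_a)(z-z_{ab}).\tag{5}$$

**Definition 2.1.** Two points with $x_a<x_b$ and estimates $d_a,d_b$ form a *reversed pair* if
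$$d_a\ge z_{ab}\ge d_b .$$
A rule is *single-crossing* if the pairs that it reverses form a null set.

Informally, as $x$ increases along an arc centered at $z$, the estimate may cross $z$ upward but not downward.

## 3 Bayes Estimates on a Finite Sample

### 3.1 Point estimates and confidence limits

Let $\psi$ be nondecreasing with $\operatorname{sign}\psi(u)=\operatorname{sign}u$, and let $\omega$ be a positive Borel function. Consider posterior summaries $d$ defined by
$$\mathbb E_G\{\omega(\tau)\psi(\theta-d)\mid y\}=0,\tag{6}$$
with the expectation absolutely convergent. For $\psi(u)=u$, the choice $\omega=\tau$ gives (2), and $\omega=1$ gives the posterior mean. For $\omega=1$ and $\psi(u)=\gamma I(u>0)-(1-\gamma)I(u<0)$, equation (6) reads $\mathbb P(\theta\le d\mid y)=\gamma$ when there is no atom at $d$. Each endpoint of an equal-tailed posterior interval is therefore covered.

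**Theorem 3.1.** *Fix $\psi$ and $\omega$. Let $y_1,\dots,y_n$ be distinct, and let $d_1,\dots,d_n$ be real numbers, not all equal. There is a prior for which (6) holds at every $(y_i,d_i)$ if and only if no pair is reversed.*

*In that case, for any $\epsilon>0$, the prior can be chosen with at most $n+1$ atoms, each satisfying $0<\min_i|\theta-d_i|<\epsilon$.*

Constant estimates come from a point mass, so the theorem settles every case with $O(n^2)$ comparisons. For example, let $x_1=0$, $x_2=2$ and $s_1=s_2$, so that $z_{12}=1$. The estimates $(0.9,0.1)$ are exactly Bayes, although they decrease in $x$. The estimates $(1.1,0.9)$ are not Bayes for any prior.

**Remark.** The pairwise condition has the form of the weak axiom of revealed preference, with $h$ as the utility. Theorem 3.1 parallels Afriat (1967), and Lemma S.1 below is a version of the two-commodity theorem of Rose (1958). The additional fact here is that a normal mixture can serve as the utility, although such mixtures are analytic and satisfy infinitely many moment inequalities.

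### 3.2 The Bayes rule does not determine the prior

With known variance, integrating Tweedie's formula recovers $f$, and hence the prior. In contrast, (4) depends only on the level curves of $h$.

**Proposition 3.2.** *Suppose $\mathbb E_G\,\sigma^{-(k+1)}<\infty$. For each integer $m\ge1$ there is a prior $G_m$ with marginal density proportional to $(s^2)^{k/2-1}h^m$. These priors are distinct and have the same Bayes rule. If $\sigma^2\le v$ under $G$, then $\sigma^2\le v/m$ under $G_m$.*

For instance, $\tanh x$ is the Bayes rule when $\sigma^2=1$ and $\theta=\pm1$ with equal probabilities. It is also the Bayes rule when $\sigma^2=1/2$ and $\theta=-1,0,1$ with probabilities proportional to $e,2,e$. The construction uses the convolution powers familiar from exponential dispersion models (Jørgensen, 1987).

## 4 Limits of Bayes Rules

### 4.1 Characterization

**Theorem 4.1.** *For a rule $\delta$, the following are equivalent.*

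*(a) $\delta$ is single-crossing.*

*(b) For every $n$ and almost every $(y_1,\dots,y_n)$, some prior $G$ satisfies $\hat\theta_G(y_i)=\delta(y_i)$ for all $i$.*

*(c) There are priors $G_n$ with $\hat\theta_{G_n}\to\delta$ a.e.*

*For locally Lipschitz $\delta$, these are equivalent to (3). The priors in (c) can be taken finitely supported. If $\delta$ has finite quadratic risk everywhere, they can also be chosen so that the quadratic risks converge uniformly on compact sets of $(\theta,\sigma^2)$.*

**Corollary 4.2.** *Every nondecreasing function of $x$ is a limit of Bayes rules. So is every rule $\operatorname{sign}(x)\,\eta(|x|,s)$ with $0\le\eta\le|x|$, where $\eta$ is nondecreasing in $|x|$ and nonincreasing in $s$.*

This includes soft thresholding, $\operatorname{sign}(x)(|x|-cs)_+$, and the discontinuous pretest estimator $xI(|x|>cs)$, for any $c>0$. Their known-variance versions are not analytic, and so are not limits of Bayes rules in that model.

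### 4.2 Vector means

Let $x\sim N_p(\theta,\sigma^2I)$, with loss $\|d-\theta\|^2/\sigma^2$ and $Q_y(z)=\|x-z\|^2+ks^2$. The pairwise test is replaced by an analogue of the strong axiom of revealed preference.

**Theorem 4.3.** *A rule $\delta$ is an a.e. limit of Bayes rules if and only if, for every $n$ and almost every $(y_1,\dots,y_n)$, there is an index $i$ such that*
$$Q_{y_i}(\delta(y_i))<Q_{y_j}(\delta(y_i))\quad\text{for all }j\ne i.\tag{7}$$
*This holds for every rule $\eta(\|x\|,s)\,x/\|x\|$ with $\eta$ as in Corollary 4.2.*

The positive-part James–Stein rule of Maruyama's example is the case $\eta=(\|x\|-cs^2/\|x\|)_+$.

## 5 Rearrangement of Empirical Bayes Estimators

### 5.1 Construction

We return to a scalar mean. Call $\delta$ *integrable* if $\mathbb E_{\theta,\sigma}|\delta|<\infty$ for all $(\theta,\sigma)$. For each $z$, the region $A_z=\{\delta>z\}$ is a test of $\theta\le z$. We replace it by the $t$-test with the same conditional size, and then add up the tests.

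Parametrize the arc $Q_y(z)=r^2$ by
$$x=z+ru,\qquad s^2=r^2(1-u^2)/k,\qquad -1<u<1.$$
When $\theta=z$, the variable $u$ is independent of $r$, and its law $\kappa$ has density proportional to $(1-u^2)^{k/2-1}$. The conditional size of $A_z$ is thus
$$\alpha(z,r)=\int I\big\{\delta\big(z+ru,\ r^2(1-u^2)/k\big)>z\big\}\,\kappa(du).$$
With $F_{t_k}$ the Student distribution function, define
$$A_z^*=\Big\{y:\ 1-F_{t_k}\Big(\frac{x-z}{s}\Big)<\alpha\big(z,\sqrt{Q_y(z)}\big)\Big\},$$
$$\mathcal R\delta(y)=\int_0^\infty I(y\in A_z^*)\,dz-\int_{-\infty}^0I(y\notin A_z^*)\,dz .$$
The operator $\mathcal R$ involves no prior, loss or tuning parameter.

For one fixed $z$, this is the classical conditional improvement of a test (Matthes and Truax, 1967). The integration is the one used for monotone rearrangement by Chernozhukov, Fernández-Val and Galichon (2010). The difficulty here is that different values of $z$ use different arcs. The sets $A_z^*$ need not be nested, so one step need not produce a single-crossing rule.

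### 5.2 Risk comparison

By a *convex loss* we mean a function $L(d;\theta,\sigma)\ge0$ that is convex in $d$ and vanishes at $d=\theta$.

**Theorem 5.1.** *Let $\delta$ be integrable.*

1. *$\mathcal R\delta$ is defined a.e. and is integrable. Its risk is at most that of $\delta$, for every convex loss and every $(\theta,\sigma)$.*
2. *If $\delta$ is single-crossing, then $\mathcal R\delta=\delta$ a.e. Otherwise the improvement is strict at every $(\theta,\sigma)$ where the risk is finite, for every convex loss that vanishes only at $d=\theta$.*
3. *The iterates $\mathcal R^m\delta$ converge, in $L^1(\mathbb P_{\theta,\sigma})$ for all $(\theta,\sigma)$, to a single-crossing rule $\delta^*$. Its risk is at most that of $\mathcal R\delta$, for every convex loss and every $(\theta,\sigma)$.*

**Corollary 5.2.** *Use the loss $(d-\theta)^2/\sigma^2$, and identify rules that agree a.e. Among rules of finite risk, the single-crossing rules form the smallest complete class that is closed under a.e. convergence.*

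Hence any stronger shape constraint that is preserved under limits must exclude an admissible Bayes rule.

### 5.3 The tempered estimator

Fix a training sample, and let $\hat f$ be the density estimate obtained from a product Gaussian kernel in $(x,\log s^2)$. With exact derivatives, the tempered estimator of Zhao and Sugasawa is
$$\hat\theta_\rho=x+\frac{ks^2\hat f_x}{\hat D\vee\rho},\qquad \hat D=(k-2)\hat f-2s^2\hat f_{s^2}.$$
We evaluate it on a unit independent of the training sample, as in a leave-one-out scheme. Its regret is its Bayes risk, under the loss $(d-\theta)^2/\sigma^2$, minus that of $\hat\theta_G$.

**Proposition 5.3.** *For every $\rho>0$ and every prior, the regret of $\mathcal R\hat\theta_\rho$ is at most that of $\hat\theta_\rho$. For every training sample and all bandwidths, there is $\rho_0>0$ such that, for $\rho<\rho_0$, the rule $\hat\theta_\rho$ is not a limit of Bayes rules and the inequality is strict for every prior.*

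Any regret bound for the tempered estimator therefore also holds for its rearrangement. The proof gives an explicit $\rho_0$, which depends on the data.

## 6 Concluding Remarks

With unknown variances, single crossing characterizes exact Bayes estimates on almost every sample, limits of Bayes rules, and fixed points of a rearrangement that never increases risk. It plays the role of monotonicity in the classical model, but it is also sufficient.

The characterization concerns unrestricted priors. The interpolating priors may use very small variances and may fit the data poorly, so passing the test does not make an estimator good. The rule $2x$, for example, is single-crossing and inadmissible. We have not characterized the Bayes rules under a lower bound on $\sigma$, obtained a rate of convergence for $\mathcal R^m\delta$, or measured the gain numerically.

## Supplementary Material

Put $t=x^2+ks^2$. In the coordinates $(x,t)$, the sample space is the convex set $\Omega=\{t>x^2\}$, and the arcs centered at $z$ are its chords with direction $e_z=(1,2z)$. We abbreviate $Q_{y_j}$ to $Q_j$.

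### S.1 Proof of Theorem 3.1

**Lemma S.1.** *If a nonempty finite set $J$ of distinct points has no reversed pair, then some $i\in J$ satisfies $Q_i(d_i)<Q_j(d_i)$ for all $j\in J\setminus\{i\}$.*

*Proof.* The functions $Q_j(z)-z^2$ are distinct and affine, with slopes $-2x_j$. List the indices of the nondegenerate pieces of their lower envelope from left to right as $j_1,\dots,j_m$. Then $x_{j_1}<\dots<x_{j_m}$, and the breakpoints are $\beta_r=z_{j_rj_{r+1}}$. Set $\beta_0=-\infty$ and $\beta_m=\infty$.

Let $r$ be the first index with $d_{j_r}<\beta_r$. If $r>1$, then $d_{j_{r-1}}\ge\beta_{r-1}$, and the absence of a reversal forces $d_{j_r}>\beta_{r-1}$. So $d_{j_r}$ lies in the interior of the $r$th piece, where $j_r$ is the unique minimizer. ∎

*Necessity.* Suppose $x_a<x_b$ and $d_a\ge z\ge d_b$, where $z=z_{ab}$. Write $E_a=e^{-\tau Q_a(\theta)/2}$, and similarly $E_b$. By (5), $E_b/E_a=\exp\{(x_b-x_a)\tau(\theta-z)\}$. Hence
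$$\psi(\theta-d_a)E_a\le\psi(\theta-z)E_a\le\psi(\theta-z)E_b\le\psi(\theta-d_b)E_b,$$
and the middle inequality is strict unless $\theta=z$. By (6), both ends integrate to zero against $\omega(\tau)\tau^{(k+1)/2}dG$. Therefore $\theta=z$ almost surely. Then every $d_i$ equals $z$, contrary to assumption.

*Sufficiency.* Let $\Theta_\epsilon=\{\theta:0<\min_j|\theta-d_j|<\epsilon\}$ and
$$v(\theta,\tau)=\big(\psi(\theta-d_j)e^{-\tau Q_j(\theta)/2}\big)_{j\le n},\qquad \theta\in\Theta_\epsilon,\ \tau>0.$$
Suppose $0$ is not in the convex hull of these vectors. Then some $\lambda\ne0$ satisfies $\lambda^\top v(\theta,\tau)\ge0$ throughout.

Apply Lemma S.1 to $J=\{j:\lambda_j\ne0\}$ to obtain $i$. Choose $\theta\in\Theta_\epsilon$ on the side of $d_i$ where $\lambda_i\psi(\theta-d_i)<0$, and so close to $d_i$ that $Q_i(\theta)<Q_j(\theta)$ for all other $j\in J$. As $\tau\to\infty$,
$$e^{\tau Q_i(\theta)/2}\lambda^\top v(\theta,\tau)\to\lambda_i\psi(\theta-d_i)<0,$$
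a contradiction.

By Carathéodory's theorem, $\sum_lc_lv(\theta_l,\tau_l)=0$ for some convex combination of at most $n+1$ vectors. The prior with masses proportional to $c_l\tau_l^{-(k+1)/2}/\omega(\tau_l)$ satisfies (6) at every point. ∎

### S.2 Proof of Proposition 3.2

For $\bar\tau=\sum_{l\le m}\tau_l$ and $\bar\theta=\sum_l\tau_l\theta_l/\bar\tau$,
$$\sum_l\tau_lQ_y(\theta_l)=\bar\tau Q_y(\bar\theta)+\sum_l\tau_l(\theta_l-\bar\theta)^2 .$$
The last sum does not involve $y$. Hence $h^m=\int\tau^{(k+1)/2}e^{-\tau Q_y(\theta)/2}d\tilde G$, where $\tilde G$ is the image under $(\bar\theta,\bar\tau)$ of a positive reweighting of $G^{\otimes m}$.

By Tonelli's theorem, the mass of $\tilde G$ is $\int fh^{m-1}dy$. This is finite because $h\le\mathbb E_G\tau^{(k+1)/2}$. Normalize $\tilde G$ to obtain $G_m$. The ratio in (4) is the same for $h^m$ as for $h$. The marginals are distinct because $h$ is not constant, and the variance bound follows from $\bar\tau\ge m/v$. ∎

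### S.3 Proofs for Section 4

**Lemma S.2.** *A rule $\delta$ is single-crossing if and only if, for almost every $(z,r)$, the indicator $I(\delta>z)$ agrees a.e. on the arc $Q_y(z)=r^2$ with a nondecreasing function of $u$.*

*Proof.* Pairs with $\delta(a)=z_{ab}$ or $\delta(b)=z_{ab}$ form a null set, by Fubini's theorem. The map $(z,r,u_a,u_b)\mapsto(a,b)$ is a diffeomorphism from $\{u_a<u_b\}$ onto $\{x_a<x_b\}$. Apart from these ties, a reversal means that the indicator is $1$ at $u_a$ and $0$ at $u_b$. A second use of Fubini's theorem gives the claim. ∎

The next facts hold in any dimension $p$, with $t=\|x\|^2+ks^2$ and with exponent $(k+p)/2$ in $h$. Put
$$\Delta_{ab}(z)=Q_a(z)-Q_b(z)=2z^\top(x_b-x_a)-(t_b-t_a).$$
As a function of $(x,t)$, $h$ is a Laplace transform. So $\log h$ is convex, with gradient $\mathbb E(\tau\mid y)\,(\hat\theta_G(y),-1/2)$. The tangent inequalities at $a$ and $b$ give
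$$\Delta_{ab}(\hat\theta_G(a))>0\ \Longrightarrow\ h(b)>h(a)\ \Longrightarrow\ \Delta_{ab}(\hat\theta_G(b))>0.\tag{8}$$

**Lemma S.3.** *Suppose that for every $n$ and almost every $(y_1,\dots,y_n)$, some prior in a class $\mathcal G$ has $\hat\theta_G(y_i)=\delta(y_i)$ for all $i$. Then $\hat\theta_{G_n}\to\delta$ a.e. for some sequence $G_n\in\mathcal G$.*

*Proof.* Draw $y_1,y_2,\dots$ independently from a positive density. Almost surely, an interpolating prior $G_n$ exists for every $n$. Almost surely, too, the points $(y_i,\delta(y_i))$ enter every open set $O$ for which $\{y:(y,\delta(y))\in O\}$ has positive measure; it suffices to check a countable base. Fix such a sequence.

Almost every $y$ is a point of approximate continuity of $\delta$. Fix one, together with $0<\epsilon<1/4$ and a unit vector $\xi$. Write $\xi_a=(x-x_a)/\|x-x_a\|$. The conditions
$$\|\xi_a-\xi\|<\epsilon,\qquad \epsilon<\frac{\Delta_{ay}(\delta(y))}{\|x-x_a\|}<2\epsilon$$
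define a nonempty open cone of points $a$ in the coordinates $(x,t)$, with vertex $y$. By approximate continuity, $\|\delta(a)-\delta(y)\|<\epsilon/2$ on a subset of this cone of positive measure. So all three conditions hold at some $a=y_i$, and there $\Delta_{ay}(\delta(a))>0$.

For $n\ge i$, (8) gives $\Delta_{ay}(\hat\theta_{G_n}(y))>0$. Consequently
$$\xi_a^\top\{\hat\theta_{G_n}(y)-\delta(y)\}>-\epsilon .$$
Let $\xi$ range over a finite $1/4$-net of the unit sphere. The corresponding vectors $\xi_a$ form a $1/2$-net, so $\|\hat\theta_{G_n}(y)-\delta(y)\|\le2\epsilon$ for all large $n$. ∎

**Proof of Theorem 4.1.** Theorem 3.1 gives (a)⇒(b), with finitely supported priors. Lemma S.3 gives (b)⇒(c).

Assume (c), and let $a,b$ be points of convergence. If $\delta(a)>z_{ab}>\delta(b)$, the same holds for $\hat\theta_{G_n}$ when $n$ is large, contradicting Theorem 3.1. Ties are null, so (a) follows. This argument also shows that single-crossing rules are closed under a.e. limits.

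Next let $\delta$ be locally Lipschitz, and work in the coordinates $(x,t)$. For nonnegative test functions $\varphi$ on $\Omega$ and $\beta$ on $\mathbb R$, integrate first in $z$ and then by parts:
$$-\iint I(\delta>z)\,\beta(z)\,e_z^\top\nabla\varphi\;dz\,dy=\int\varphi\,\beta(\delta)\,e_\delta^\top\nabla\delta\;dy .$$
The left side is nonnegative for all $\varphi,\beta$ exactly when, for almost every $z$, the function $I(\delta>z)$ is nondecreasing along $e_z$ in the sense of distributions. By Lemma S.2, this is (a). The right side is always nonnegative exactly when $e_\delta^\top\nabla\delta\ge0$ a.e. In the coordinates $(x,s^2)$, this is (3).

Finally, suppose $\delta$ is single-crossing with finite risk. Take a dense sequence of parameters and weights $c_j>0$ such that $\pi=\sum_jc_j\mathbb P_{\theta_j,\sigma_j}$ satisfies $\int(1+\delta^2)\,d\pi<\infty$. Clipping $\delta$ to $[-M,M]$ preserves single crossing. By Theorem 3.1 and Lemma S.3, the clipped rule is an a.e. limit of Bayes rules bounded by $M+1$. A diagonal sequence therefore converges to $\delta$ in $L^2(\pi)$, and a subsequence also converges a.e.

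Any compact set of natural parameters $(\tau\theta,\tau)$ lies in the convex hull of finitely many points of the dense sequence. By convexity of the exponential function, $\mathbb P_{\theta,\sigma}\le C\pi$ on that set. The risks therefore converge uniformly there. ∎

**Proof of Corollary 4.2.** A nondecreasing function of $x$ never has $\delta(a)>z_{ab}>\delta(b)$. Suppose a rule of the second kind does. By symmetry, assume $z_{ab}\ge0$. Then $z_{ab}<\delta(a)\le x_a<x_b$. Since $a$ and $b$ lie on an arc centered at $z_{ab}$, we get $s_b<s_a$. Hence $\delta(b)\ge\delta(a)$, a contradiction. Now apply Theorem 4.1. ∎

**Proof of Theorem 4.3.** Suppose $\hat\theta_{G_m}\to\delta$ a.e. Almost every sample consists of points of convergence and has no ties in (7). If (7) fails for every $i$, then each $i$ has a $j$ with $\Delta_{y_iy_j}(\hat\theta_{G_m}(y_i))>0$ for large $m$. By (8), this is impossible for the index $i$ that maximizes $h(y_i)$ under $G_m$.

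Conversely, assume (7). For almost every sample, every nonempty subsample then satisfies the conclusion of Lemma S.1 with $d_i=\delta(y_i)$. Repeat the separation argument of Section S.1 with
$$v(\theta,\tau)=\big((\theta-d_j)e^{-\tau Q_j(\theta)/2}\big)_{j\le n}\in\mathbb R^{np},\qquad\theta\in\mathbb R^p,$$
choosing $\theta=d_i-\epsilon\lambda_i$ for small $\epsilon$. This yields an interpolating prior, and Lemma S.3 gives the convergence.

For the last assertion, the scalar points $(\|x_i\|,s_i^2)$ with estimates $\eta(\|x_i\|,s_i)$ almost surely have no reversed pair, by Corollary 4.2. Take $i$ from Lemma S.1. Since $\|x_j-d_i\|\ge\big|\|x_j\|-\|d_i\|\big|$, with equality for $j=i$, this index satisfies (7). ∎

### S.4 Proof of Theorem 5.1

*Parts 1 and 2.* Fix $(\theta,\sigma)$ and $z$. In the coordinates $(r,u)$, the density of $\mathbb P_{\theta,\sigma}$ with respect to $dr\,\kappa(du)$ is proportional to
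$$r^ke^{-\tau r^2/2}e^{\tau(\theta-z)ru}.$$
Also $1-F_{t_k}((x-z)/s)=\kappa((u,1))$. So on each arc, $A_z^*$ is the upper interval with the same $\kappa$-measure as $A_z$.

Put $\Lambda_\delta(z)=\mathbb P_{\theta,\sigma}(A_z^*)-\mathbb P_{\theta,\sigma}(A_z)$. By the Neyman–Pearson lemma on each arc, $(\theta-z)\Lambda_\delta(z)\ge0$. For $z\ne\theta$, equality holds only if $A_z^*=A_z$ a.e.

Let $\ell(d)=L(d;\theta,\sigma)$, with right derivative $\ell'$. For a family of sets $B=(B_z)$, define
$$S(B)=\int_\theta^\infty\ell'(z)I(y\in B_z)\,dz+\int_{-\infty}^\theta|\ell'(z)|\,I(y\notin B_z)\,dz .$$
Then $S(A)=\ell(\delta)$, and the sign of $\Lambda_\delta$ gives
$$\mathbb ES(A^*)+\int|\ell'\Lambda_\delta|\,dz=\mathbb E\ell(\delta).$$
Taking $\ell(d)=|d-\theta|$ shows that
$$I_+=\int_\theta^\infty I(y\in A_z^*)\,dz\quad\text{and}\quad I_-=\int_{-\infty}^\theta I(y\notin A_z^*)\,dz$$
have finite expectations. Thus $\mathcal R\delta=\theta+I_+-I_-$ is defined a.e. and is integrable.

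For general $\ell$, the function $|\ell'|$ is nondecreasing away from $\theta$ on both sides. Therefore
$$S(A^*)\ge\ell(\theta+I_+)+\ell(\theta-I_-)\ge\ell(\mathcal R\delta),$$
and we obtain
$$\mathbb E\ell(\mathcal R\delta)+\int|\ell'(z)\Lambda_\delta(z)|\,dz\le\mathbb E\ell(\delta).\tag{9}$$
This proves Part 1. By Lemma S.2, $\delta$ is single-crossing exactly when $A_z^*=A_z$ a.e. for almost every $z$, that is, when $\Lambda_\delta=0$ a.e. Together with (9), this proves Part 2.

*Part 3: compactness.* We use velocity averaging (Golse, Lions, Perthame and Sentis, 1988). The idea comes from conservation laws: (3) reads $\partial_x\delta+\partial_t(\delta^2)\ge0$ in the coordinates $(x,t)$, and $\mathcal R$ resembles the transport-collapse scheme of Brenier (1984).

Let $\delta_m=\mathcal R^m\delta$, and let $\chi_m(y,z)$ be the indicator of the set $A_z^*$ built from $\delta_m$. Put $g_{m,M}=\int_{-M}^M\chi_m\,dz-M$. The sign of $\Lambda_{\delta_m}$ and Part 1 give
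$$\mathbb E_{0,1}|\delta_{m+1}-g_{m,M}|\le\mathbb E_{0,1}(|\delta_m|-M)_+\le\mathbb E_{0,1}(|\delta|-M)_+ .\tag{10}$$

Fix $M$ and $\varphi\in C_c^\infty(\Omega)$. Let $g(y,z)=\varphi(y)\chi_m(y,z)$ for $|z|\le M$, extended by zero outside $\Omega$. Constants below do not depend on $m$. Since $\chi_m(\cdot,z)$ is monotone along $e_z$, the function $g(\cdot,z)$ has uniformly bounded variation on every line in that direction. Hence
$$\iint|g(y+\zeta e_z,z)-g(y,z)|^2\,dy\,dz\le C\zeta\qquad(\zeta>0).$$
Apply Plancherel's identity in $y$ and average over $0<\zeta<\zeta_0$. This gives
$$\iint_{|\xi^\top e_z|\ge2/\zeta_0}|\hat g(\xi,z)|^2\,d\xi\,dz\le C\zeta_0 .$$
For each $\xi\neq0$, the set $\{|z|\le M:|\xi^\top e_z|<2/\zeta_0\}$ has length at most $C/(\zeta_0\|\xi\|)$. The Cauchy–Schwarz inequality on this set and on its complement yields
$$\int_{\|\xi\|>N}\Big|\int_{-M}^M\hat g(\xi,z)\,dz\Big|^2d\xi\le\frac{C}{\zeta_0N}+C\zeta_0 .$$
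Take $\zeta_0=N^{-1/2}$. The Kolmogorov–Riesz criterion shows that $\{\varphi g_{m,M}\}_m$ is precompact in $L^2$. Since $|g_{m,M}|\le M$ and $\varphi$ is arbitrary, $\{g_{m,M}\}_m$ is precompact in $L^1(\mathbb P_{0,1})$. By (10), so is $\{\delta_m\}$.

*Part 3: uniqueness of the limit.* Every subsequence of $\delta_m$ has a further subsequence that converges a.e. Part 1, with the losses $(|d-\theta|-M)_+$, gives uniform integrability under each $\mathbb P_{\theta,\sigma}$. So this convergence also holds in each $L^1(\mathbb P_{\theta,\sigma})$.

The sequences $\mathbb E_{\theta,\sigma}(\delta_m-\theta)_+$ and $\mathbb E_{\theta,\sigma}(\theta-\delta_m)_+$ are nonincreasing, so $\mathbb E_{\theta,\sigma}\delta_m$ converges. Any two subsequential limits thus have the same expectation at every parameter. They agree a.e., because $(x,s^2)$ is a complete statistic. The whole sequence therefore converges to a rule $\delta^*$, and Fatou's lemma gives the risk bound.

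*Part 3: shape of the limit.* Summing (9) with $\ell(d)=|d|$ at $(\theta,\sigma)=(0,1)$ shows that $\int|\Lambda_{\delta_m}|\,dz\to0$. Pass to a subsequence that converges a.e. For all but countably many $z$, the set $\{\delta^*=z\}$ is null. For such $z$, the indicators $I(\delta_m>z)$ converge a.e. to $I(\delta^*>z)$, and the conditional sizes converge for almost every $r$. Hence $\Lambda_{\delta_m}(z)\to\Lambda_{\delta^*}(z)$. By Fatou's lemma, $\Lambda_{\delta^*}=0$ a.e., so $\delta^*$ is single-crossing. ∎

### S.5 Proofs of Corollary 5.2 and Proposition 5.3

**Corollary 5.2.** The class is complete by Theorem 5.1, and closed by the proof of Theorem 4.1. The Bayes rule of a finitely supported prior is bounded and is the a.e. unique minimizer of its Bayes risk. It is therefore admissible and belongs to every complete class. By Theorem 4.1, every single-crossing rule is a limit of such rules. ∎

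**Proposition 5.3.** With bandwidths $b_1,b_2$, write $\hat f=\sum_iK_i$, where
$$K_i\propto s^{-2}\exp\Big\{-\frac{(x-x_i)^2}{2b_1^2}-\frac{(\log s^2-\log s_i^2)^2}{2b_2^2}\Big\}.$$
Then $|s^2\hat f_x|\le Cs$, so $\hat\theta_\rho$ is integrable and its weighted risk is bounded. The first claim follows from Theorem 5.1.

Differentiation gives
$$\hat D=\sum_iK_i\,\{k+2(\log s^2-\log s_i^2)/b_2^2\}.$$
Fix $s^2$ with $\log s^2<\min_i\log s_i^2-kb_2^2/2$, so that $\hat D<0$ for all $x$. Take points $a,b$ with this value of $s^2$, with $x_a<\min_ix_i$ and $x_b>\max_ix_i$. Then $\hat f_x(a)>0>\hat f_x(b)$ and $z_{ab}=(x_a+x_b)/2$. Put
$$\rho_0=\frac{2ks^2\min\{\hat f_x(a),-\hat f_x(b)\}}{x_b-x_a}.$$
For $\rho<\rho_0$ we have $\hat\theta_\rho(a)>z_{ab}>\hat\theta_\rho(b)$. By continuity, these inequalities hold on an open set of pairs, so $\hat\theta_\rho$ is not single-crossing. Theorems 4.1 and 5.1 complete the proof. ∎
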